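# Morozov's Discrepancy Principle for nonlinear operators: a sharp criterion for small noise levels

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask when Morozov's discrepancy principle can be satisfied in Tikhonov regularization of a nonlinear equation $F(x)=y$. The operator is weakly closed on a convex domain, the minimum-norm solution is unique, and $F'$ has Lipschitz constant $L$ with respect to a possibly weaker norm. We introduce a number $\Theta\in[0,\infty]$ that depends only on the linearized problem. If $L\Theta<1$, a parameter with $\delta\le\|y^\delta-F(x_\alpha^\delta)\|\le c_1\delta$ exists for large $c_1$ and small $\delta$. If $\Theta=0$, then for every $c>1$ and small $\delta$ the residual $c\delta$ is attained exactly, by a unique minimizer, however large $L$ is. No source condition is assumed.

Conversely, let the weaker norm come from a compact embedding into a Hilbert space on which the linearization is bounded and injective. If $L\Theta>1$, there is a quadratic operator with the same linearization and the same $L$ for which the principle fails, for every $c_1$, at arbitrarily small noise levels. We determine $\Theta$ up to constants in Hilbert scales and give examples from autoconvolution and emission tomography.

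## 1 Introduction

Many inverse problems lead to an equation

$$F(x)=y \tag{1}$$

with a nonlinear operator $F:D(F)\subset X\to Y$ between real Hilbert spaces, where only data $y^\delta$ with

$$\|y^\delta-y\|\le\delta \tag{2}$$

are available. Given a guess $\bar x$, one looks for an $\bar x$-minimum-norm solution $x_*$, that is, a solution closest to $\bar x$. Tikhonov regularization approximates it by a global minimizer $x_\alpha^\delta$ of

$$J_\alpha(x)=\|y^\delta-F(x)\|^2+\alpha\|x-\bar x\|^2 .$$

Engl, Kunisch and Neubauer [4] obtained the rate $O(\sqrt\delta)$ for $\alpha\sim\delta$ if $F'$ has Lipschitz constant $L$ and the range condition

$$x_*-\bar x=F'(x_*)^*\omega \tag{3}$$

holds with $L\|\omega\|<1$. Morozov's principle determines $\alpha$ from the data instead, either by the equation

$$\|y^\delta-F(x_\alpha^\delta)\|=c\delta ,\qquad c>1, \tag{4}$$

or by the trust region condition

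$$\delta\le\|y^\delta-F(x_\alpha^\delta)\|\le c_1\delta ,\qquad c_1>1 . \tag{5}$$

Since $J_\alpha$ need not be convex, the residual may jump as $\alpha$ varies, and neither rule need have a solution.

We recall what is known. Kravaris and Seinfeld [8] related solvability to the convexity of a value function. Scherzer [12] solved (4) under a range invariance condition on $F'$. Ramlau [9] pointed out that such conditions are hard to verify, or false, in important examples, although the a priori theory does without them. He proposed to treat all operators that are a compact embedding followed by a map with Lipschitz continuous derivative.

Theorem 2.6 of his report asserts that strong continuity of $F$ suffices for (5). Its proof identifies a limit of minimizers with a minimizer selected beforehand, which is not justified if there are several. Later work added hypotheses. The journal version [10] imposes conditions on $x_*$ and takes $c_1$ large. Anzengruber and Ramlau [2] assume that no jump crosses the trust region. Ding, Li, Han and Wang [3] obtain (5) for $c_1\ge3+2\gamma$ under a tangential cone condition with constant $\gamma$. The sequential principle of [1] avoids the question by dropping the lower bound in (5).

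Our aim is to find the dividing line for operators of the type considered in [9]. Let $X$ be continuously embedded in a Banach space $Z$ with norm $|\cdot|$, where $Z=X$ is allowed. Suppose that near $x_*$

$$\|(F'(x)-F'(z))k\|\le L\,|x-z|\,|k|\qquad\text{for all }k\in X . \tag{6}$$

Put $A=F'(x_*)$, $u=x_*-\bar x$, $\mathcal B=\{h\in X:\|u+h\|\le\|u\|\}$, and

$$\Theta=\limsup_{\|h\|\to0,\ 0\ne h\in\mathcal B}\ \frac{|h|^2}{2\|Ah\|}\ \in[0,\infty] , \tag{7}$$

where the quotient is $\infty$ if $Ah=0$. Under the assumptions of Section 2.1, which include uniqueness of $x_*$, we prove the following.

1. If $L\Theta<1$, then (5) is solvable for large $c_1$ and small $\delta$ (Theorem 2.4).
2. If $L\Theta<(1-1/c)^2/100$, in particular if $\Theta=0$, then (4) is solvable for small $\delta$. For this parameter $J_\alpha$ has exactly one minimizer, which is close to that of the linearized problem (Theorem 2.6).
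3. Let $Z$ be a Hilbert space, the embedding compact, and $A$ bounded and injective on $Z$. If $L\Theta>1$, there is a strongly continuous quadratic operator with the same $A$ and $L$ for which (5) fails for every $c_1$, along a sequence of noise levels tending to zero. Convergence can also be made arbitrarily slow for every parameter choice (Theorem 2.7).

So in the setting of 3, the threshold $L\Theta=1$ is sharp, and the principle works at small noise for all nonlinearities if and only if $\Theta=0$. In particular, Theorem 2.6 of [9] does not hold as stated.

The idea of absorbing a quadratic remainder by a linear stability estimate is not new; see Hofmann and Scherzer [5], Stefanov and Uhlmann [14], and [15]. Convexity properties of $J_\alpha$ under (3) with small $\omega$ were studied in [7, 11], and the expansion of $J_\alpha$ around a minimizer that we use appears in [6]. What we add is the quantity (7), its use to rule out a second minimizer without a range condition, and the converse.

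Section 2 contains the proofs. In Section 3 we evaluate $\Theta$ in several examples.

## 2 Existence and nonexistence of the regularization parameter

### 2.1 Assumptions on the nonlinear operator

In Sections 2.1–2.3 we assume:

**(A1)** $D(F)$ is closed, convex and contains $\bar x$. The operator $F$ is weakly sequentially closed, and $x_*\neq\bar x$ is the only $\bar x$-minimum-norm solution of (1).

**(A2)** On $U=\{x\in D(F):\|x-x_*\|\le\rho_0\}$, for some $\rho_0>0$, the operator $F$ is Fréchet differentiable and satisfies (6) with $L>0$.

For a point $x$ we write $h=x-x_*$. Integration of (6) gives, for $x,\,x+k\in U$,

$$\|F(x+k)-F(x)-F'(x)k\|\le\tfrac L2|k|^2,\qquad \|F(x+k)-F(x)-Ak\|\le L\big(|h|+\tfrac12|k|\big)|k| . \tag{8}$$

We measure the decrease of the penalty by the concave function

$$G(h)=\|u\|^2-\|u+h\|^2=-2\langle u,h\rangle-\|h\|^2\le2\|u\|\|h\| .$$

Thus $\mathcal B=\{G\ge0\}$, and $\|h\|^2\le2|\langle u,h\rangle|$ on $\mathcal B$.

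For $\theta>\Theta$ there is $\rho\in(0,\rho_0]$ such that

$$|h|^2\le2\theta\|Ah\|\qquad\text{on }\mathcal B_\rho=\{h\in\mathcal B:\|h\|\le\rho\} . \tag{9}$$

With $q=L\theta$, (8) then yields

$$\|F(x)-y-Ah\|\le q\|Ah\|\qquad\text{for }x\in D(F),\ h\in\mathcal B_\rho . \tag{10}$$

**Proposition 2.1** *If $x_n\in D(F)$, $F(x_n)\to y$ and $\liminf G(x_n-x_*)\ge0$, then $x_n\to x_*$.*

Proof:
The sequence is bounded. Every weak cluster point solves (1) and is at most as far from $\bar x$ as $x_*$, so it equals $x_*$. Hence $h_n=x_n-x_*\rightharpoonup0$, and $\|h_n\|^2=-2\langle u,h_n\rangle-G(h_n)$ tends to zero. □

### 2.2 Minimizers of the Tikhonov functional

By (A1), $J_\alpha$ has minimizers for every $\alpha>0$. For a minimizer $x$ we write $e=y^\delta-F(x)$ and call $r=\|e\|$ its residual. Comparison with $x_*$ gives

$$r^2\le\|y^\delta-y\|^2+\alpha G(h)\le\delta^2+\alpha\|u\|^2 . \tag{11}$$

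If $x\in U$, the first order condition reads

$$\alpha\langle x-\bar x,z-x\rangle\ge\langle e,F'(x)(z-x)\rangle\qquad\text{for all }z\in D(F) . \tag{12}$$

**Proposition 2.2** *The following statements hold uniformly for all data with (2) and all minimizers.*

1. *If $r\ge\delta$, then $h\in\mathcal B$. For such minimizers, $r\to0$ and $\|h\|\to0$ as $\alpha,\delta\to0$.*
2. *Given $\alpha_0>0$ and $c\ge1$, we have $r>c\delta$ for all $\alpha\ge\alpha_0$ once $\delta$ is small enough.*

Proof:
The first statement follows from (11) and Proposition 2.1.

If the second is false, there are $\delta_n\to0$, $\alpha_n\ge\alpha_0$ and minimizers $x_n$ with residual at most $c\delta_n$. By (11), $G(x_n-x_*)\ge-\delta_n^2/\alpha_0$, so $x_n\to x_*$. Now (12) with $z=\bar x$ gives $\alpha_0\|x_n-\bar x\|\le c\delta_n\|F'(x_n)\|\to0$. This contradicts $x_*\ne\bar x$. □

The next fact is known, cf. [2]. We include its short proof.

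**Proposition 2.3** *Let $a\le b$ and $b>\delta$. Suppose that some minimizer has residual larger than $b$, and that no minimizer, for any $\alpha$, has residual in $[a,b]$. Then some $J_\alpha$ has two minimizers with residuals $r_1<a$ and $r_2>b$.*

Proof:
Let $\alpha_n\to\alpha>0$ and let $x_n$ minimize $J_{\alpha_n}$. Along a subsequence, $x_n\rightharpoonup x$ and $F(x_n)\rightharpoonup F(x)$. For all $z\in D(F)$,

$$J_\alpha(x)\le\liminf J_{\alpha_n}(x_n)\le\limsup J_{\alpha_n}(x_n)\le J_\alpha(z).$$

So $x$ minimizes $J_\alpha$. Both terms of $J_\alpha$ are lower semicontinuous along this sequence, and their sum converges (take $z=x$). Hence both converge, and $x_n\to x$, $F(x_n)\to F(x)$.

It follows that the set of $\alpha$ having a minimizer with $r<a$ and the set of $\alpha$ having a minimizer with $r>b$ are closed in $(0,\infty)$. They cover this interval. The first is nonempty by (11), the second by assumption. Therefore they intersect. □

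### 2.3 Existence of the parameter

Errors will be compared with the modulus of continuity of the linearized problem,

$$m(\delta)=\sup\{\|h\|:h\in\mathcal B,\ \|Ah\|\le\delta\}.$$

Since $\mathcal B$ is convex and contains $0$, we have $m(C\delta)\le Cm(\delta)$ for $C\ge1$. If $\Theta<\infty$, then $\mathcal B\cap N(A)=\{0\}$, and the argument of Proposition 2.1 shows that $m(\delta)\to0$ as $\delta\to0$.

**Theorem 2.4** *Assume (A1), (A2) and $L\Theta<1$. Choose $\theta>\Theta$ with $q=L\theta<1$, put $M=(1+q)/(1-q)$, and let $c_1\ge12M^2$. Then for all sufficiently small $\delta$ and all data with (2) there are $\alpha>0$ and a minimizer satisfying (5). Every such minimizer obeys*

$$|x_\alpha^\delta-x_*|\le\Big(\frac{2(1+c_1)\theta}{1-L\theta}\Big)^{1/2}\sqrt\delta ,\qquad \|x_\alpha^\delta-x_*\|\le\frac{1+c_1}{1-L\theta}\,m(\delta). \tag{13}$$

Proof:
Take $\rho$ from (9). By Proposition 2.2 there is $\alpha_0$ such that, for small $\delta$, minimizers with $\alpha\le\alpha_0$ and $r\ge\delta$ have $h\in\mathcal B_\rho$, while minimizers with $\alpha\ge\alpha_0$ have $r>c_1\delta$.

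Suppose that (5) has no solution. Proposition 2.3 gives two minimizers $x_1,x_2$ of one functional $J_\alpha$ with $r_1<\delta$ and $r_2>c_1\delta$. Then $\alpha<\alpha_0$, and so $x_2-x_*\in\mathcal B_\rho$.

Let $x_0=x_1$ if $x_1-x_*\in\mathcal B$, and $x_0=x_*$ otherwise. In both cases

$$\|F(x_0)-y\|\le2\delta,\qquad\alpha\|x_0-\bar x\|^2\le\min J_\alpha ,$$

and $x_0-x_*\in\mathcal B_\rho$ for small $\delta$, by Proposition 2.1.

Put $z=(1-t)x_0+tx_2$ with $0<t<1$. Convexity of the penalty gives $\alpha\|z-\bar x\|^2\le\min J_\alpha-tr_2^2$. Hence $\|y^\delta-F(z)\|\ge\sqrt t\,r_2$. Applying (10) to $z$, $x_0$ and $x_2$, we obtain

$$\sqrt t\,r_2\le\delta+M\big(2(1-t)\delta+t(r_2+\delta)\big)\le3M\delta+Mtr_2 .$$

For $\sqrt t=1/(2M)$ this says $r_2\le12M^2\delta$, a contradiction.

A minimizer with (5) has $h\in\mathcal B_\rho$, so (10) gives $\|Ah\|\le(1+c_1)\delta/(1-q)$. Both estimates in (13) follow. □

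If $Z=X$ and (3) holds, then $\|h\|^2\le2\|\omega\|\|Ah\|$ on $\mathcal B$, and so $\Theta\le\|\omega\|$. The first estimate in (13) is the one in [9, Theorem 2.9], with $\theta$ in place of $\|\omega\|$.

We turn to equation (4). The main observation is that a minimizer whose residual exceeds the noise level by a fixed factor lies well inside $x_*+\mathcal B$. This turns (9), which holds only on $\mathcal B_\rho$, into an inequality on all of $X$. We use the norm

$$\|k\|_\alpha^2=\alpha\|k\|^2+\|Ak\|^2 .$$

**Proposition 2.5** *Let $c>1$, $\kappa=1-1/c$, and let $\theta>\Theta$ satisfy $q=L\theta\le\kappa^2/100$. If $\alpha$ and $\delta$ are small enough, every minimizer with $r\ge c\delta$ satisfies*

$$\|Ah\|\le3r,\qquad|h|^2\le6\theta r,\qquad\alpha G(h)\ge\kappa r^2 , \tag{14}$$

$$r\,|k|^2\le\frac{28\,\theta}{\kappa}\,\|k\|_\alpha^2\qquad\text{for all }k\in X . \tag{15}$$

Proof:
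By Proposition 2.2, $h\in\mathcal B_\rho$. Since $\|F(x)-y\|\le2r$, the first two estimates follow from (10) and (9).

By (8), $F'(x)h$ differs from $F(x)-y=(y^\delta-y)-e$ by at most $\frac L2|h|^2\le3qr$. We have $G(h)=\|h\|^2-2\langle x-\bar x,h\rangle$, so (12) with $z=x_*$ gives

$$\alpha G(h)\ge-2\langle e,F'(x)h\rangle\ge2(r^2-r\delta-3qr^2)\ge2(\kappa-3q)r^2\ge\kappa r^2 .$$

To prove (15) for $k\ne0$, we may scale $k$ and change its sign so that $\|k\|_\alpha^2=\kappa r^2$ and $\langle u+h,k\rangle\le0$. Then $\|k\|^2\le G(h)$, and

$$G(h+k)=G(h)-2\langle u+h,k\rangle-\|k\|^2\ge0 .$$

Also $\|k\|^2\le2\|u\|\|h\|$. Hence $h+k\in\mathcal B_\rho$ for small $\alpha$ and $\delta$. Since $\|Ak\|\le r$, (9) gives $|h+k|^2\le8\theta r$. Therefore $|k|^2\le2|h+k|^2+2|h|^2\le28\theta r$, which is (15). □

Let $\hat x_\alpha^\delta$ denote the minimizer over $D(F)$ of the linearized functional

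$$\|y^\delta-y-A(x-x_*)\|^2+\alpha\|x-\bar x\|^2 .$$

**Theorem 2.6** *Assume (A1) and (A2). Let $c>1$, $\kappa=1-1/c$, and let $\theta>\Theta$ satisfy $L\theta\le\kappa^2/100$. Then there are $\alpha_0,\delta_0>0$ such that the following holds for $0<\delta\le\delta_0$ and all data with (2).*

1. *If $\alpha\le\alpha_0$ and $J_\alpha$ has a minimizer with residual at least $c\delta$, then it has no other minimizer.*
2. *Equation (4) has a solution $\alpha$. All solutions are smaller than $\alpha_0$ and give the same element $x_\alpha^\delta$. If $x_*$ is an interior point of $D(F)$, then $\alpha$ is unique.*
3. *For every solution $\alpha$ of (4),*
$$\|x_\alpha^\delta-\hat x_\alpha^\delta\|_\alpha\le\frac{16\,c\,L\theta}{\kappa}\,\delta . \tag{16}$$

Proof:
Put $q=L\theta$. We first choose $\alpha_0$ and $\delta_0$ so small that Proposition 2.5 and the smallness requirements below hold. We then decrease $\delta_0$ so that Proposition 2.2 (2) applies.

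1. Let $x$ and $z=x+k$ be minimizers. Exchanging them if necessary, we may assume that $x$ has the larger residual $r\ge c\delta$. From $J_\alpha(z)=J_\alpha(x)$ and (14) we get

$$G(h+k)\ge G(h)-r^2/\alpha\ge-G(h)/\kappa . \tag{17}$$

The right hand side tends to zero with $\alpha$ and $\delta$, and $\|F(z)-y\|\le2r$. By Proposition 2.1 we may therefore assume $\|z-x_*\|\le\rho$.

The point $h+k$ need not belong to $\mathcal B$. However, concavity of $G$, (17) and (14) give $G(h+\kappa k)\ge G(h)-\kappa r^2/\alpha\ge0$. Thus $h+\kappa k\in\mathcal B_\rho$. By (8) and (14),

$$\|A(h+k)\|\le2r+L|h|^2+L|k|^2\le3r+L|k|^2 .$$

By convexity the same bound holds for $\|A(h+\kappa k)\|$. Now (9) yields

$$\kappa^2|k|^2\le2|h|^2+2|h+\kappa k|^2\le24\theta r+4q|k|^2 .$$

Since $4q\le\kappa^2/25$, it follows that $|k|\le5\sqrt{\theta r}/\kappa$.

Let $w=F(z)-F(x)$. By (8), (14) and (15),

$$\|w-Ak\|\le\frac{5L\sqrt{\theta r}}{\kappa}\,|k|\le\frac{5\sqrt{28}\,q}{\kappa^{3/2}}\,\|k\|_\alpha\le0.27\,\|k\|_\alpha .$$

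Hence $(\|w\|^2+\alpha\|k\|^2)^{1/2}\ge0.73\,\|k\|_\alpha$. Using (12), (8) and (15), we arrive at

$$\begin{aligned}0=J_\alpha(z)-J_\alpha(x)&\ge\|w\|^2+\alpha\|k\|^2-2\langle e,w-F'(x)k\rangle\\&\ge0.73^2\,\|k\|_\alpha^2-Lr|k|^2\ \ge\ (0.53-0.28)\,\|k\|_\alpha^2 .\end{aligned}$$

So $k=0$.

2. For $\alpha\ge\alpha_0$ all residuals exceed $c\delta$. If (4) had no solution, Proposition 2.3 with $a=b=c\delta$ would give some $\alpha<\alpha_0$ with two minimizers, one of them with residual above $c\delta$. This contradicts part 1.

If $(\alpha,x)$ and $(\alpha',x')$ both satisfy (4), then minimality and equality of the residuals imply $\|x-\bar x\|=\|x'-\bar x\|$. So $x'$ minimizes $J_\alpha$, and $x'=x$. If $x_*$ is an interior point, we may assume that $x$ is one too and that $x\ne\bar x$. Then (12) becomes $\alpha(x-\bar x)=F'(x)^*e$, which determines $\alpha$.

3. Let $x=x_\alpha^\delta$, $k=x-\hat x_\alpha^\delta$ and $R=F(x)-y-Ah$. The residual vector of $\hat x_\alpha^\delta$ in the linearized problem is $e+Ak+R$. Its first order condition gives

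$$\alpha\langle\hat x_\alpha^\delta-\bar x,k\rangle\ge\langle e+Ak+R,Ak\rangle .$$

We add (12) with $z=\hat x_\alpha^\delta$ and obtain

$$\|k\|_\alpha^2\le\langle e,(F'(x)-A)k\rangle-\langle R,Ak\rangle\le Lr|h||k|+3qr\|k\|_\alpha .$$

By (14) and (15), $Lr|h||k|\le13\,q\kappa^{-1/2}r\|k\|_\alpha$. With $r=c\delta$ this proves (16). □

If $\Theta=0$, the theorem applies to every $c>1$ and every $L$, and $\theta$ may be taken arbitrarily small. Then $\|x_\alpha^\delta-\hat x_\alpha^\delta\|=o(\delta/\sqrt\alpha)$. The effect of the nonlinearity is thus of smaller order than the usual bound for the propagated data error.

The residual is nondecreasing in $\alpha$. Hence the minimizer is unique for all parameters between a solution of (4) and $\alpha_0$. By the proof of Proposition 2.3 it depends continuously on $\alpha$ there. This is the property sought in [9] to justify starting each minimization from the previous minimizer.

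### 2.4 Sharpness of the criterion

Here $Z$ is a Hilbert space with inner product $(\cdot,\cdot)$. The linear problem is given, and we construct the nonlinearity.

**Theorem 2.7** *Let the embedding of $X$ into the Hilbert space $Z$ be compact, and let $A:Z\to Y$ be bounded and injective. Let $x_*\ne\bar x$ in $X$, $y\in Y$, and $L>0$ with $L\Theta>1$. Let $\psi$ be a positive function with $\psi(\delta)\to0$ as $\delta\to0$. Then there is a symmetric bilinear map $B:Z\times Z\to Y$ with $\|B\|\le L/2$ such that*

$$F(x)=y+A(x-x_*)+B(x-x_*,x-x_*),\qquad x\in X,$$

*has the following properties.*

1. *$F$ is strongly continuous and satisfies (6) on $X$, and $x_*$ is the only solution of (1).*
2. *There are $\delta_n\to0$ such that, whenever $\|y^\delta-y\|\le(1-\frac1n)\delta_n$, no minimizer of any $J_\alpha$ has its residual in $[\delta_n,n\delta_n]$.*
3. *There are $\delta_n'\to0$ and data with error at most $\delta_n'$ for which every minimizer of every $J_\alpha$ has distance at least $n\psi(\delta_n')$ from $x_*$.*

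Proof:
We proceed by induction. Each step creates a false solution with smaller penalty than $x_*$, and then raises its residual slightly, in a direction that the rest of the operator can hardly compensate.

*Preparation.* Choose $\ell$ with $1/\Theta<\ell<L$ and put $\gamma=(L-\ell)/6$. By (7) there are nonzero $k_j\in\mathcal B$ with $k_j\to0$ and $2\|Ak_j\|<\ell|k_j|^2$. After multiplying $k_j$ by a factor slightly below $1$, we have $G(k_j)>0$. The vectors $v_j=k_j/|k_j|$ satisfy $Av_j\to0$. Since $A$ is injective on $Z$, they converge weakly to zero in $Z$. In particular $Z$, and hence $Y$, is infinite dimensional.

We look for $B$ in the form

$$B(h,k)=\sum_{n\ge1}\big[(h,e_n)(k,e_n)\,a_n+\eta_n(h,k)\,b_n\big],$$

with $(e_n)$ orthonormal in $Z$, $\|a_n\|\le\ell/2+2\gamma$, $\|b_n\|=1$ and $0<\eta_n\le2^{-n}\gamma$. By Bessel's inequality, $B$ and all its partial sums have norm at most $\ell/2+3\gamma=L/2$.

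Write $\Phi(h)=Ah+B(h,h)$. Let $\Phi_n$ be the same expression with the sum cut off after $n$ terms, so that $\Phi_0=A$. The ball $W_n=\{h\in X:\|h\|\le n+2\|u\|\}$ contains $\mathcal B$ and is compact in $Z$. We also choose numbers $\varepsilon_0=1$ and $0<\varepsilon_n\le\varepsilon_{n-1}/2$, and we arrange that $\|\Phi_n-\Phi_{n-1}\|\le\varepsilon_{n-1}/2$ on $W_n$. Then

$$\|\Phi-\Phi_n\|\le\varepsilon_n\quad\text{on }W_n . \tag{18}$$

*Step $n$: the false solution.* Take $h_n=k_j$ with $j$ large. Let $e_n$ be the normalized component of $v_j$ orthogonal to $e_1,\dots,e_{n-1}$, and put

$$a_n=-\frac{\Phi_{n-1}(h_n)}{(h_n,e_n)^2},\qquad\Psi(h)=\Phi_{n-1}(h)+(h,e_n)^2a_n .$$

Then $\Psi(h_n)=0$. As $j\to\infty$, weak convergence gives

$$|e_n-v_j|\to0,\qquad\frac{\|\Phi_{n-1}(k_j)\|}{|k_j|^2}\le\frac\ell2+\gamma+o(1),\qquad\sup_{h\in W_n}(h,e_n)^2\to0 .$$

We fix $j$ so large that $\|a_n\|\le\ell/2+2\gamma$ and $\|\Psi-\Phi_{n-1}\|\le\varepsilon_{n-1}/4$ on $W_n$.

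The map $\Psi-A$ takes its values in $V=\operatorname{span}\{a_1,\dots,a_n,b_1,\dots,b_{n-1}\}$. So the zeros of $\Psi$ lie in the finite dimensional space $A^{-1}V$, on which $A$ is bounded below. Since $\|\Psi(h)-Ah\|\le\frac L2|h|^2$, there is $t>0$ such that $\Psi$ has no zero with $0<|h|\le t$. Necessarily $t<|h_n|$. Put

$$g=\frac{t^4\,G(h_n)}{32\,n(n+1)^2\,|h_n|^4}\ <\ \frac{G(h_n)}2 . \tag{19}$$

The set $\{h\in X:|h|\le t,\ G(h)\ge g\}$ is closed, convex and bounded in $X$, hence compact in $Z$. It does not contain $0$. Thus there is $d>0$ with $\|\Psi\|\ge d$ on this set.

*Step $n$: raising the residual.* The numbers $t$, $g$ and $d$ are now fixed. Choose $\eta=\eta_n\le2^{-n}\gamma$ so small that

$$\eta\sup_{W_n}|h|^2\le\frac{\varepsilon_{n-1}}4,\qquad2\eta t^2\le d,\qquad n\,\psi(2\eta|h_n|^2)\le\frac{G(h_n)}{2\|u\|} .$$

Put $\varepsilon_n=\min\{\varepsilon_{n-1}/2,\ \eta t^2/4,\ \eta/n\}$. Since $A(W_n)$ is compact, there is a unit vector $b_n\perp V$ with $|\langle Ah,b_n\rangle|\le\varepsilon_n$ on $W_n$. This completes the step, with $\Phi_n(h)=\Psi(h)+\eta|h|^2b_n$.

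Taking the inner product with $b_n$ and using (18), we find

$$\|\Phi(h)\|\ge\eta|h|^2-2\varepsilon_n\quad\text{on }W_n . \tag{20}$$

We also have $\|\Phi(h_n)\|\le\eta|h_n|^2+\varepsilon_n\le\frac54\eta|h_n|^2$. Moreover,

$$h\in\mathcal B,\quad\|\Phi(h)\|\le\eta t^2/2\quad\Longrightarrow\quad G(h)<g . \tag{21}$$

Indeed, for such $h$, (20) gives $|h|\le t$, and then $\|\Psi(h)\|\le\|\Phi(h)\|+\varepsilon_n+\eta t^2<d$.

*Property 1.* The operator $F$ is continuous on $Z$, hence strongly continuous on $X$. Condition (6) follows from $\|B\|\le L/2$. If $\Phi(h)=0$ with $h\in X$, then (20) gives $|h|^2\le2/n$ for all large $n$, so $h=0$.

*Property 2.* Let $\delta_n=\eta t^2/(2(n+1))$, with $\eta$ and $t$ from step $n$. Suppose that $\|y^\delta-y\|\le(1-\frac1n)\delta_n$, and that a minimizer $x_*+h$ of $J_\alpha$ has residual in $[\delta_n,n\delta_n]$. By (11), $\alpha G(h)\ge\delta_n^2/n$. So $h\in\mathcal B$, and $\|\Phi(h)\|\le(n+1)\delta_n=\eta t^2/2$. By (21), $G(h)<g$, and therefore

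$$\alpha>\frac{\delta_n^2}{ng}=\frac{8\eta^2|h_n|^4}{G(h_n)} .$$

On the other hand, comparison with $x_*+h_n$ and (19) give

$$\tfrac12\alpha G(h_n)\le\alpha\big(G(h_n)-G(h)\big)\le\|y^\delta-F(x_*+h_n)\|^2\le4\eta^2|h_n|^4 .$$

These two inequalities contradict each other.

*Property 3.* Let $\delta_n'=2\eta_n|h_n|^2$ and $y^\delta=F(x_*+h_n)$. The element $x_*+h_n$ has residual zero, so every minimizer satisfies $G(h)\ge G(h_n)$. Hence $\|h\|\ge G(h_n)/(2\|u\|)\ge n\psi(\delta_n')$.

Finally, $\delta_n\le\delta_n'\to0$, because $\eta_n\to0$ and $\mathcal B$ is bounded. □

The failure does not depend on a special choice of the noise. For any $1<\tau_1\le\tau_2$ and large $n$, at the noise level $\delta=\delta_n/\tau_1$ the interval $[\tau_1\delta,\tau_2\delta]$ is missed for all data with (2).

**Corollary 2.8** *Let $X$ be compactly embedded in the Hilbert space $Z$, let $A:Z\to Y$ be bounded and injective, and fix $x_*\ne\bar x$ and $y$. Let $\mathcal F$ be the class of operators with $F(x_*)=y$ and $F'(x_*)=A$ that satisfy (A1) and (A2) for some $L$. The following are equivalent.*

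1. *$\Theta=0$.*
2. *For every $F\in\mathcal F$ and $c>1$, equation (4) is solvable, with a unique minimizer, for all small $\delta$ and all data with (2).*
3. *For every $F\in\mathcal F$ there is $c_1$ such that (5) is solvable for all small $\delta$ and all data with (2).*
4. *There is a positive function $\psi(\delta)\to0$ such that every $F\in\mathcal F$ admits a parameter choice with worst case error $O(\psi(\delta))$.*

Proof:
Theorem 2.6 shows that 1 implies 2, which implies 3. Theorem 2.4 shows that 1 implies 4, with $\psi=m$. If $\Theta>0$, Theorem 2.7 with $L>1/\Theta$ shows that 3 and 4 are false. □

## 3 Examples

We first express $\Theta$ by spectral quantities and then consider concrete problems. The letter $C$ denotes varying constants.

### 3.1 Range conditions

Regard $A$ as an operator on $X$, and put

$$S(\alpha)=\|(A^*A+\alpha)^{-1/2}u\|=\max_{\|w\|_\alpha=1}\langle u,w\rangle,\qquad E(\alpha)=\sup_{\|k\|_\alpha=1}\alpha|k|^2 .$$

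The first function measures the smoothness of $u$. The second does not involve $u$.

**Proposition 3.1** *If $A$ is injective on $X$ and $\sigma=\limsup_{\alpha\to0}S(\alpha)E(\alpha)$, then $\sigma/32\le\Theta\le3\sigma$. If in addition the embedding $X\hookrightarrow Z$ is compact and (3) holds, then $\Theta=0$, whatever the size of $\omega$.*

Proof:
For $0\ne h\in\mathcal B$ let $\alpha=\|Ah\|^2/\|h\|^2$. Then $\|h\|_\alpha^2=2\alpha\|h\|^2=2\|Ah\|^2$, and so

$$|h|^2\le2E(\alpha)\|h\|^2\le4E(\alpha)|\langle u,h\rangle|\le4\sqrt2\,E(\alpha)S(\alpha)\|Ah\| .$$

If $h\to0$ while $\alpha$ stays away from zero, the quotient in (7) tends to zero. This proves $\Theta\le3\sigma$.

For the lower bound take $\|w\|_\alpha=\|k\|_\alpha=1$ with $\langle u,w\rangle=S(\alpha)$ and $\langle u,k\rangle\ge0$. Let $\lambda=\alpha S(\alpha)/2$. Both $h=-\lambda w$ and $h=-\lambda(w+k)$ satisfy

$$G(h)\ge2\lambda S(\alpha)-4\lambda^2/\alpha=0,\qquad\|Ah\|\le2\lambda,\qquad\|h\|\le\sqrt\alpha\,S(\alpha).$$

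The last bound tends to zero with $\alpha$, since $A$ is injective. One of the two vectors has $|h|\ge\lambda|k|/2$, and for it the quotient in (7) is at least $S(\alpha)\,\alpha|k|^2/32$. Hence $\Theta\ge\sigma/32$.

Under (3) we have $S(\alpha)\le\|\omega\|$. If $\alpha_n\to0$ and $\|k_n\|_{\alpha_n}^2\le\alpha_n$, then $k_n$ is bounded and $Ak_n\to0$, so $k_n\rightharpoonup0$. For a compact embedding this gives $|k_n|\to0$. Thus $E(\alpha)\to0$. □

### 3.2 Hilbert scales

Let $T\ge I$ be self-adjoint in a Hilbert space $Z$, with compact inverse. Put $\|h\|_p=|T^ph|$, and $Z_p=D(T^p)$ for $p\ge0$. Let $X=Z_s$ with $s>0$. Suppose that $A$ has degree of ill-posedness $a>0$, that is,

$$c_0^{-1}\|h\|_{-a}\le\|Ah\|\le c_0\|h\|_{-a} .$$

Let $P_N$ be the spectral projection of $T$ for the interval $(N,\infty)$.

**Proposition 3.2** *Let $\beta=\limsup_{N\to\infty}N^a|P_Nu|$. Then $\beta/(2c_0)\le\Theta\le C\beta$, where $C$ depends only on $a$, $s$ and $c_0$.*

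Proof:
The vector $h=-P_Nu$ belongs to $\mathcal B$, tends to zero as $N\to\infty$, and satisfies $\|Ah\|\le c_0N^{-a}|h|$. This gives the lower bound.

If $a\le s$, then $|h|^2\le\|h\|_{-a}\|h\|_s$, so $\Theta=0$. Now let $a>s$ and $\beta<\beta'<\infty$. Summing over dyadic spectral intervals gives, for large $N$,

$$\|P_Nu\|_s\le C\beta'N^{s-a},\qquad\|(I-P_N)u\|_{a+2s}\le C\beta'N^{2s} .$$

For small nonzero $h\in\mathcal B$, define $N$ by $\|h\|_{-a}=\beta'N^{-2a}$. Then

$$\|h\|_s^2\le2|\langle u,h\rangle|\le C\beta'N^{s-a}\|h\|_s+C\beta'^2N^{2s-2a},$$

so $\|h\|_s\le C\beta'N^{s-a}$. Consequently

$$|h|^2\le N^{2a}\|h\|_{-a}^2+N^{-2s}\|h\|_s^2\le C\beta'\|h\|_{-a} .$$

Letting $\beta'\downarrow\beta$ finishes the proof. □

Thus the statements of Corollary 2.8 hold if and only if

$$|P_N(x_*-\bar x)|=o(N^{-a}).$$

This is true if $x_*-\bar x\in Z_a$, and false if $x_*-\bar x\notin Z_p$ for some $p<a$. The condition does not involve the order $s$ of the penalty. By contrast, (3) is equivalent to $x_*-\bar x\in Z_{a+2s}$.

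### 3.3 Autoconvolution

Let $F(x)=x*x$ on $X=H_0^1(-1,1)$, with $Z=L^2(-1,1)$, $\|x\|=|x'|$ and $Y=L^2(\mathbb R)$. As shown in [9], $F$ is strongly continuous and satisfies (6), but violates the conditions of [12].

Fourier transforms of elements of $X$ are entire, so the only solutions of $F(x)=F(x_*)$ are $\pm x_*$. Hence (A1) holds if $\langle x_*,\bar x\rangle>0$ and $\bar x\ne x_*$.

**Proposition 3.3** *Let $x_*\in X$ be piecewise linear with finitely many knots. Let $\langle x_*,\bar x\rangle>0$ and $0\ne x_*-\bar x\in H^2(-1,1)$. Then $\Theta=0$, so Theorem 2.6 applies for every $c>1$.*

Proof:
On $\mathbb R$, $x_*''$ is a finite sum of point masses $m_j\ne0$ at points $t_0<t_1<\dots$. Let $H''=h$ with $H=0$ on $(-\infty,-1]$. Then

$$Ah=2\,x_**h=2\sum_jm_jH(\cdot-t_j).$$

Solving for the term $j=0$ on successive intervals of length $t_1-t_0$ gives $\|H\|_{L^2(-1,1)}\le C\|Ah\|$. Interpolation of $H$ between $L^2(-1,1)$ and $H^3(-1,1)$ then yields

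$$|h|^3\le C\|Ah\|\,\|h\|^2 .$$

Given $\varepsilon>0$, write $-u''=v+w$ with $v\in C_c^\infty(-1,1)$ and $|w|\le\varepsilon$. For $h\in\mathcal B$,

$$\|h\|^2\le2\Big|\int v''H+\int wh\Big|\le C_\varepsilon\|Ah\|+2\varepsilon|h| .$$

Combining the two estimates, we get $|h|^2\le C\varepsilon\|Ah\|+C_\varepsilon'\|Ah\|^{4/3}$, with $C$ independent of $\varepsilon$. Hence $\Theta=0$. □

In this example (3) would require $x_*-\bar x\in H^4(-1,1)$.

### 3.4 Emission tomography (SPECT)

The data are given by the attenuated Radon transform of an activity $f$ with attenuation $\mu$,

$$R(f,\mu)(p,\vartheta)=\int_{\mathbb R}f(p\vartheta^\perp+t\vartheta)\exp\Big(-\int_t^\infty\mu(p\vartheta^\perp+\tau\vartheta)\,d\tau\Big)dt ,$$

regarded as an element of $Y=L^2(\mathbb R\times S^1)$. Let $x_*=(f_*,\mu_*)$ be smooth, compactly supported, and known outside a compact set $K$. Let $X$ consist of the pairs in $H^4(\mathbb R^2)^2$ supported in $K$, and let $Z=L^4(K)^2$. We take $F=R$ on the affine space $x_*+X$, which we identify with $X$.

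We assume the linear estimate

$$\|h\|_{L^2}\le C\|Ah\|_{H^{3/2}}\qquad\text{for }h\in X, \tag{22}$$

where the derivatives on the right are taken in $p$. Stefanov [13, Theorem 4.1] proves (22) when $K$ is non-trapping for the Hamiltonian flow of the linearized problem and $A$ is injective on $C_0^\infty(K)^2$.

**Proposition 3.4** *Under (22), $\Theta=0$ for every $\bar x\in x_*+X$ with $\bar x\neq x_*$. If $\|\bar x-x_*\|$ is small enough, then (A1) and (A2) hold, and Theorem 2.6 applies for every $c>1$.*

Proof:
The space $X$ is compactly embedded in $C(K)^2$, so $F$ is strongly continuous. On bounded sets, the second derivative of $R$ along a fixed line is bounded by a constant times the product of the $L^1$ norms of the two increments on that line. Hölder's inequality gives (6).

The operator $A$ is a sum of two line transforms with smooth weights [13, Proposition 3.1], so $\|Ah\|_{H^4}\le C\|h\|$. Interpolation in (22) gives $\|h\|_{L^2}\le C\|Ah\|^{5/8}\|h\|^{3/8}$. Since $H^{1/2}(\mathbb R^2)\subset L^4(\mathbb R^2)$, we also have $|h|\le C\|h\|_{L^2}^{7/8}\|h\|^{1/8}$. Therefore

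$$|h|^2\le C\|Ah\|^{35/32}\|h\|^{29/32}\le C\|h\|\,\|Ah\| ,$$

and $\Theta=0$.

On $\mathcal B$ we have $\|h\|\le2\|u\|$. For small $\|u\|$, (8) thus gives $\|F(x)-y\|\ge\frac12\|Ah\|$ on all of $x_*+\mathcal B$. So $x_*$ is the only solution there. □

### 3.5 Conclusions

Under (A1) and (A2), the linear quantity $\Theta$ takes over the role that $\|\omega\|$ plays in the classical theory. The condition $L\Theta<1$ guarantees a Morozov parameter for a sufficiently wide trust region and small noise. The condition $\Theta=0$ gives the exact discrepancy equation and a unique minimizer.

For compact embeddings into a Hilbert space on which the linearization is bounded and injective, these conditions are sharp in the sense of Theorem 2.7 and Corollary 2.8. This sharpness refers to the class of all operators with a given linearization; an individual operator may behave better. We have not treated the borderline case $L\Theta=1$ or equation (4) with $c=1$, and the constants $12$ and $100$ have not been optimized.

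## References

[1] S. W. Anzengruber, B. Hofmann, and P. Mathé. Regularization properties of the sequential discrepancy principle for Tikhonov regularization in Banach spaces. *Appl. Anal.*, 93:1382–1400, 2014.

[2] S. W. Anzengruber and R. Ramlau. Morozov's discrepancy principle for Tikhonov-type functionals with nonlinear operators. *Inverse Problems*, 26:025001, 2010.

[3] L. Ding, L. Li, W. Han, and W. Wang. On existence of a variational regularization parameter under Morozov's discrepancy principle. arXiv:2506.11397, 2025.

[4] H. W. Engl, K. Kunisch, and A. Neubauer. Convergence rates for Tikhonov regularisation of non-linear ill-posed problems. *Inverse Problems*, 5:523–540, 1989.

[5] B. Hofmann and O. Scherzer. Factors influencing the ill-posedness of nonlinear problems. *Inverse Problems*, 10:1277–1297, 1994.

[6] K. Ito and B. Jin. A new approach to nonlinear constrained Tikhonov regularization. *Inverse Problems*, 27:105005, 2011.

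[7] M. Yu. Kokurin. Convexity of the Tikhonov functional and iteratively regularized methods for solving irregular nonlinear operator equations. *Comput. Math. Math. Phys.*, 50:620–632, 2010.

[8] C. Kravaris and J. H. Seinfeld. Identification of parameters in distributed parameter systems by regularization. *SIAM J. Control Optim.*, 23:217–241, 1985.

[9] R. Ramlau. Morozov's discrepancy principle for Tikhonov regularization of nonlinear operators. Berichte aus der Technomathematik, Report 01–08, Universität Bremen, 2001.

[10] R. Ramlau. Morozov's discrepancy principle for Tikhonov-regularization of nonlinear operators. *Numer. Funct. Anal. Optim.*, 23:147–172, 2002.

[11] R. Ramlau. TIGRA – an iterative algorithm for regularizing nonlinear ill-posed problems. *Inverse Problems*, 19:433–465, 2003.

[12] O. Scherzer. The use of Morozov's discrepancy principle for Tikhonov regularization for solving nonlinear ill-posed problems. *Computing*, 51:45–60, 1993.

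[13] P. Stefanov. The identification problem for the attenuated X-ray transform. *Amer. J. Math.*, 136:1215–1247, 2014. Numbering as in arXiv:1105.1489.

[14] P. Stefanov and G. Uhlmann. Linearizing non-linear inverse problems and an application to inverse backscattering. *J. Funct. Anal.*, 256:2842–2866, 2009.

[15] F. Werner and B. Hofmann. Convergence analysis of (statistical) inverse problems under conditional stability estimates. *Inverse Problems*, 36:015004, 2020.
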